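# A Neumann series proof of local convergence for a variant of Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Jean-Alexis and Pietrus on the iteration

$$0\in f(x_k)+h\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1})$$

in Banach spaces. Let $x^*$ solve $0\in f(x)+F(x)$, where $F$ has closed graph and $f$ is differentiable near $x^*$ with $\nabla f$ continuous at $x^*$. Suppose that $[f(x^*)+h\nabla f(x^*)(\cdot-x^*)+F(\cdot)]^{-1}$ is Aubin continuous at $(0,x^*)$ with constant $M$, and that $M|1-h|\,\|\nabla f(x^*)\|<c<1$. Then every point close enough to $x^*$ starts a sequence of iterates converging to $x^*$ with ratio at most $c$. Each iterate is obtained by summing a Neumann series, and the bound on the sum is the convergence estimate. Stability follows under the same assumptions.

*Keywords and phrases.* Generalized equation, Aubin continuity, Neumann series, linear convergence.

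*Mathematics Subject Classification.* Primary: 49J53, 47H04. Secondary: 65K10.

**Resumen.** Damos una demostración breve del teorema de Jean-Alexis y Pietrus sobre una variante del método de Newton en espacios de Banach. Suponemos que $F$ tiene gráfica cerrada, que $\nabla f$ es continua en la solución $x^*$ y que la inversa indicada arriba tiene la propiedad de Aubin con constante $M$, donde $M|1-h|\,\|\nabla f(x^*)\|<1$. Una serie de Neumann da la existencia local de iteraciones linealmente convergentes, así como su estabilidad.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, $f:X\to Y$ a function and $F:X\to2^Y$ a map with closed graph. The generalized equation

$$0\in f(x)+F(x)\tag{1}$$

covers equations, systems of inequalities and variational inequalities, according as $F$ is zero, an orthant or a normal cone map. For differentiable $f$ and a fixed real number $h$, consider the iteration

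$$0\in f(x_k)+h\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}),\qquad k=0,1,\dots\tag{2}$$

The choice $h=1$ is Newton's method, whose local convergence and stability under Aubin continuity were established by Dontchev [2, 3]. Jean-Alexis and Pietrus [8] allowed other values of $h$. Their main result [8, Theorem 3.1] says that, under the assumptions (H1)–(H5) recalled in Section 3, every point near a solution $x^*$ starts a sequence (2) converging linearly to $x^*$.

Their proof writes each step as a fixed point problem for a set-valued map and invokes the theorem of Dontchev and Hager [4]. To apply it, they estimate the displacement of the center of a ball, localize the map on the whole ball, and prove a contraction inequality for the excess. Later work treats more general inexact methods with further tools. Dontchev and Rockafellar [5] use a double fixed point theorem. Cibulka, Fabian and Kruger [1, Section 5] first prove uniform regularity of the linearizations, and then apply a theorem on semiregularity of sums.

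Our proof uses none of these results. We take the error $d=x_{k+1}-x^*$ as the unknown. The step then reads $p+Td\in P(d)$, where $P$ is a fixed map and $T$ is a small *linear* operator. We solve this inclusion as one inverts a perturbed linear operator, by a Neumann series. A single geometric sum keeps the construction inside the Aubin neighborhoods, produces the iterate and bounds its error. The only calculus needed is the definition of the derivative. In particular, continuity of $\nabla f$ at $x^*$ suffices, and the Lipschitz constant of $\nabla f$ disappears from the ratio.

The device of successive corrections is classical. It goes back to Lyusternik [9] and Graves [7] and also underlies [4]. Our Lemmas 2.1 and 4.1, both proved in full, are one-point forms of the Lyusternik–Graves theorem (compare [6, Theorem 5E.1]). The importance of one-point estimates for Newton steps is stressed in [1]. The contribution of this note is the reduction of the convergence theorem of [8] to the linear case of that device.

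Section 2 contains the series argument, Section 3 the convergence theorem and Section 4 the stability theorem. We write $B_r(x)$ for the closed ball with center $x$ and radius $r$, and put $\operatorname{dist}(x,\emptyset)=+\infty$.

## 2. Preliminaries

**Definition 2.1.** A map $\Gamma:Y\to2^X$ is *$M$-pseudo-Lipschitz*, or *Aubin continuous with constant $M$*, at a point $(\bar y,\bar x)$ of its graph if, for some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$,

$$\operatorname{dist}(x,\Gamma(y'))\le M\|y-y'\|\qquad\text{for all } y,y'\in V,\ x\in\Gamma(y)\cap U.$$

Let $P:X\to2^Y$ be such that $P^{-1}$ has this property at $(0,0)$, and let $\mu>M$. Choose $\rho>0$ with $B_{\mu\rho}(0)\subset U$ and $B_\rho(0)\subset V$. The definition gives the following rule:

$$\begin{gathered}\text{if } w\in P(z),\ \|z\|\le\mu\rho\ \text{ and }\ w,\,w+q\in B_\rho(0),\\ \text{then } w+q\in P(z+d)\ \text{ for some } d \text{ with } \|d\|\le\mu\|q\|.\end{gathered}\tag{3}$$

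Indeed, $\operatorname{dist}(z,P^{-1}(w+q))<\mu\|q\|$ when $q\ne0$, and $d=0$ works when $q=0$.

**Lemma 2.1.** *Let $P:X\to2^Y$ have closed graph and satisfy $0\in P(0)$ and (3). Let $p\in Y$ and let $T:X\to Y$ be a bounded linear operator such that*

$$\mu\|T\|<1,\qquad s:=\frac{\|p\|}{1-\mu\|T\|}\le\rho .$$

*Then $p+Td\in P(d)$ for some $d$ with $\|d\|\le\mu s$.*

*Proof.* Starting from $p_0=p$, we construct $d_0,p_1,d_1,p_2,\dots$ so that

$$p_0+\dots+p_n\in P(d_0+\dots+d_n),\qquad \|d_n\|\le\mu\|p_n\|,\qquad p_{n+1}=Td_n.\tag{4}$$

Suppose that we have reached $p_n$, where $n\ge0$. Then $\|p_j\|\le(\mu\|T\|)^j\|p\|$ for $j\le n$, so

$$\sum_{j\le n}\|p_j\|\le s,\qquad \sum_{j<n}\|d_j\|\le\mu s.$$

Hence (3) applies to $z=\sum_{j<n}d_j$, $w=\sum_{j<n}p_j$ and $q=p_n$, and it provides $d_n$.

Since $X$ is complete, the same bound shows that $d=\sum_n d_n$ exists and that $\|d\|\le\mu s$. Moreover $\sum_n p_n=p+Td$. As the graph of $P$ is closed, (4) gives $p+Td\in P(d)$. ∎

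When $P$ is an invertible linear operator, $d=\sum_n(P^{-1}T)^nP^{-1}p$ is the usual Neumann series.

## 3. Convergence analysis

Fix a solution $x^*$ of (1). The assumptions of [8] are the following.

- **(H1)** $f$ is Fréchet differentiable on an open set $\Omega$ containing $x^*$.
- **(H2)** On $\Omega$, the derivative $\nabla f$ is $K$-Lipschitz and bounded in norm by $L$.
- **(H3)** The graph of $F$ is closed.
- **(H4)** $[f(x^*)+h\nabla f(x^*)(\cdot-x^*)+F(\cdot)]^{-1}$ is $M$-pseudo-Lipschitz at $(0,x^*)$.
- **(H5)** $M\left(\frac K2+|1-h|L\right)<1$.

Write $A=\nabla f(x^*)$. In place of (H2) and (H5) we need only the weaker conditions

- **(H2′)** $\nabla f$ is continuous at $x^*$;
- **(H5′)** $\gamma:=M|1-h|\,\|A\|<1$.

**Theorem 3.1.** *Assume (H1), (H2′), (H3), (H4) and (H5′), and let $\gamma<c<1$. There is $\delta>0$ such that each $x_0\in B_\delta(x^*)$ starts a sequence $(x_k)$ satisfying (2) and*

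$$\|x_{k+1}-x^*\|\le c\,\|x_k-x^*\|,\qquad k=0,1,\dots$$

*In particular, under (H1)–(H5) this holds for every $c$ with $M\left(\frac K2+|1-h|L\right)<c<1$.*

The last sentence is [8, Theorem 3.1]. The proof comes down to performing one step.

**Proposition 3.1.** *Under the assumptions of Theorem 3.1, there is $\delta>0$ such that for each $u\in B_\delta(x^*)$ some $z\in X$ satisfies*

$$0\in f(u)+h\nabla f(u)(z-u)+F(z),\qquad\|z-x^*\|\le c\,\|u-x^*\|.\tag{5}$$

*Proof.* Choose $\mu>M$ with $\mu|1-h|\,\|A\|<c$, and set

$$P(d)=f(x^*)+hAd+F(x^*+d).$$

Then $0\in P(0)$, the graph of $P$ is closed by (H3), and (3) holds for some $\rho>0$ by (H4). For $u\in\Omega$ and $z=x^*+d$, the inclusion in (5) is exactly $p+Td\in P(d)$, where

$$T=h\big(A-\nabla f(u)\big),\qquad p=f(x^*)-f(u)+h\nabla f(u)(u-x^*).$$

As $u\to x^*$, (H2′) and the definition of $A$ give

$$\|T\|\to0,\qquad p=(h-1)A(u-x^*)+o(\|u-x^*\|).$$

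By the choice of $\mu$, on a small enough ball $B_\delta(x^*)\subset\Omega$ we therefore have $\mu\|T\|<1$ and

$$\frac{\mu\|p\|}{1-\mu\|T\|}\le c\,\|u-x^*\|\le\mu\rho .$$

Lemma 2.1 now supplies the required $d$. ∎

*Proof of Theorem 3.1.* Given $x_k\in B_\delta(x^*)$, apply Proposition 3.1 to $u=x_k$ and put $x_{k+1}=z$. Since $c<1$, this point is again in $B_\delta(x^*)$, so the process continues. The last assertion holds because (H2) implies (H2′) and $\gamma\le M\left(\frac K2+|1-h|L\right)$. ∎

We add two illustrations, both with $F=\{0\}$ and $x^*=0$.

**Example 3.1** (the threshold $\gamma$ cannot be lowered in general). Let $X=Y=\mathbb R$, $f(x)=x$ and $h>0$. Then (H4) holds with $M=1/h$, and (2) reads $x_{k+1}=(1-1/h)x_k$. Thus $|x_{k+1}|=\gamma|x_k|$.

**Example 3.2** (every proof must use completeness). Let $X=Y$ be the incomplete space of real polynomials with the supremum norm on $[0,1]$. Take $h=1$ and $f(x)=x+x^2/2$. Then (H1)–(H5) hold on the open unit ball with $M=K=1$ and $L=2$. For $x_0(t)=\varepsilon t$ with $\varepsilon\neq0$, the first step requires

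$$(1+\varepsilon t)\,x_1(t)=\varepsilon^2t^2/2 .$$

No polynomial satisfies this identity, as one sees at $t=-1/\varepsilon$. Our proof uses completeness exactly once, to sum the series in Lemma 2.1.

## 4. Stability of the method

We turn to the perturbed problem

$$y\in f(x)+F(x)\tag{6}$$

and the corresponding iteration

$$y\in f(x_k)+h\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}).\tag{7}$$

**Theorem 4.1.** *Assume (H1), (H2′), (H3), (H4) and (H5′), and let $\gamma<c<1$. There are $b,\kappa>0$ with the following property. For all $y\in B_b(0)$ and $x_0\in B_b(x^*)$, there are a solution $x$ of (6) and a sequence (7) starting at $x_0$ such that*

$$\|x_{k+1}-x\|\le c\,\|x_k-x\|\qquad\text{for all }k\ge0,$$

*and*

$$\|x-x_0\|\le\kappa\,\|y-y_0\|\qquad\text{for all }y_0\in f(x_0)+F(x_0).$$

This contains [8, Theorem 4.1]. It also gives the conclusion of [8, Theorem 4.2] under the added condition (H5′). That theorem is stated with no restriction on $h$, but Example 3.1 with $h=1/2$ shows that one is needed.

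To solve (6) itself, we let the operator $T$ be nonlinear.

**Lemma 4.1.** *Lemma 2.1 remains true, with $\ell$ in place of $\|T\|$, for an $\ell$-Lipschitz map $T:B_{\mu\rho}(0)\to Y$ with $T(0)=0$.*

*Proof.* In (4), define instead

$$p_{n+1}=T(d_0+\dots+d_n)-T(d_0+\dots+d_{n-1}).$$

Then $\|p_{n+1}\|\le\mu\ell\|p_n\|$, so the bounds on the partial sums are unchanged. In particular, the arguments of $T$ stay in $B_{\mu\rho}(0)$. The series $\sum_np_n$ telescopes to $p+T(d)$, and we conclude by closedness as before. ∎

*Proof of Theorem 4.1.* Take $\mu$ and $P$ as in Proposition 3.1, and put $\ell=c/\mu>|1-h|\,\|A\|$. By (H2′) and the mean value inequality,

$$f(u)-f(v)=A(u-v)+o(\|u-v\|)\qquad\text{as }u,v\to x^*.\tag{8}$$

We may thus choose $\rho>0$ so that $hA-f$ is $\ell$-Lipschitz on $B_{2\mu\rho}(x^*)\subset\Omega$ and $P$ satisfies (3) with $2\rho$ in place of $\rho$.

For $0<\varepsilon\le\mu\rho$, let $G_\varepsilon$ be the set of pairs $(v,\eta)\in B_\varepsilon(x^*)\times B_\varepsilon(0)$ with $\eta\in f(v)+F(v)$. To such a pair we attach the map

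$$Q(d)=f(v)-\eta+hAd+F(v+d).$$

It has closed graph, and $0\in Q(0)$. It is also a translate of $P$:

$$Q(d)=P(v-x^*+d)-\bar w,\qquad \bar w=\eta+f(x^*)+hA(v-x^*)-f(v).$$

Take $\varepsilon$ so small that $(1+\ell)\varepsilon\le\rho$. Then $\|\bar w\|\le\rho$ and $\|v-x^*\|\le\mu\rho$, so $Q$ satisfies (3) with the constants $\mu,\rho$. We use this in two ways.

**(a) Solving (6).** Let $(v,\eta)\in G_\varepsilon$ and $\|y-\eta\|\le(1-c)\rho$. The point $x=v+d$ solves (6) exactly when $p+T(d)\in Q(d)$, where

$$p=y-\eta,\qquad T(d)=f(v)+hAd-f(v+d).$$

Lemma 4.1 gives a solution with $\|x-v\|\le\kappa_0\|y-\eta\|$, where $\kappa_0=\mu/(1-c)$.

**(b) Converging to a given solution.** Let $(v,y)\in G_\varepsilon$, with attached map $Q$. The point $v+d$ is a successor of $u$ in (7) exactly when $p+Td\in Q(d)$, where

$$T=h\big(A-\nabla f(u)\big),\qquad p=f(v)-f(u)+h\nabla f(u)(u-v).$$

As $u,v\to x^*$, we have $\|T\|\to0$ and, by (8), $p=(h-1)A(u-v)+o(\|u-v\|)$. After decreasing $\varepsilon$, we get $\mu\|T\|<1$ and

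$$\frac{\mu\|p\|}{1-\mu\|T\|}\le c\,\|u-v\|\le\mu\rho\qquad\text{for all }v\in B_\varepsilon(x^*),\ u\in B_{2\varepsilon}(v).$$

By repeated use of Lemma 2.1, each point of $B_{2\varepsilon}(v)$ starts a sequence (7) with $\|x_{k+1}-v\|\le c\|x_k-v\|$. Note that this ball contains $B_\varepsilon(x^*)$.

Now put $\kappa=1+2\kappa_0$, and choose $b>0$ with $\max\{3,\kappa\}\,b\le\varepsilon$ and $2b\le(1-c)\rho$. Given $y\in B_b(0)$ and $x_0\in B_b(x^*)$, let $D=\operatorname{dist}(y,f(x_0)+F(x_0))$.

- If $D<b$, take $v=x_0$ and choose $\eta$ in the closed set $f(x_0)+F(x_0)$ with $\|y-\eta\|\le2D$.
- If $D\ge b$, take $(v,\eta)=(x^*,0)$.

In both cases $(v,\eta)\in G_\varepsilon$ and $\|y-\eta\|\le2b$. Hence (a) gives a solution $x$ of (6) with $\|x-x^*\|\le\kappa b\le\varepsilon$, and (b), applied to $(x,y)$, gives the sequence. Finally, $\|x-x_0\|\le2\kappa_0D$ in the first case and $\|x-x_0\|\le(\kappa_0+1)b$ in the second. Either way $\|x-x_0\|\le\kappa D$, which is the last assertion. ∎

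## References

[1] R. Cibulka, M. Fabian & A. Y. Kruger, On semiregularity of mappings, *J. Math. Anal. Appl.* **473** (2019), 811–836; arXiv:1711.04420.

[2] A. L. Dontchev, Local convergence of the Newton method for generalized equations, *C. R. Acad. Sci. Paris Sér. I Math.* **322** (1996), 327–331.

[3] A. L. Dontchev, Uniform convergence of the Newton method for Aubin continuous maps, *Serdica Math. J.* **22** (1996), 385–398.

[4] A. L. Dontchev & W. W. Hager, An inverse mapping theorem for set-valued maps, *Proc. Amer. Math. Soc.* **121** (1994), 481–489.

[5] A. L. Dontchev & R. T. Rockafellar, Convergence of inexact Newton methods for generalized equations, *Math. Program.* **139** (2013), 115–137.

[6] A. L. Dontchev & R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.

[7] L. M. Graves, Some mapping theorems, *Duke Math. J.* **17** (1950), 111–114.

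[8] C. Jean-Alexis & A. Pietrus, A variant of Newton's method for generalized equations, *Rev. Colombiana Mat.* **39** (2005), 97–112.

[9] L. A. Lyusternik, On conditional extrema of functionals (in Russian), *Mat. Sbornik* **41** (1934), 390–401.
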